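\documentclass{amsart}

\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}

\title[The inverse problem with end-point dependence]{The Inverse Problem of the Calculus of Variations\\ for Lagrangians Depending on the End-Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study which smooth, globally Lipschitz systems $\ddot x=F(t,x,\dot x)$ in $\R^n$ are the Euler--Lagrange equations of a Lagrangian that depends on $x(T)$ and satisfies the strengthened Legendre condition along the solutions. For a generic system, on any given interval, this happens if and only if all points conjugate to $T$ are simple. Whenever the two-point problems are well posed, the Lagrangian can be taken convex in the velocity, with the solutions as global minimizers for their end values. On short intervals $n-1$ coordinates of $x(T)$ suffice, and any smooth Lipschitz law $\dot x(T)=b(x(T))$ can be made the natural boundary condition. Generically, the number $n-1$ cannot be lowered.
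\end{abstract}

\maketitle

\section{Introduction}

Variational problems whose Lagrangian contains the free end-point $x(T)$ come from a model in Economics \cite{CTZ}. Answering a question of Zinober, Malinowska and Torres \cite{MT} found their Euler--Lagrange equation and their natural boundary condition. Here we ask which differential equations and boundary conditions arise in this way. We work in continuous time, that is, on the time scale $\mathbb{T}=\R$, and in arbitrary dimension $n$.

For ordinary Lagrangians this is the inverse problem of the calculus of variations. Sonin and Darboux \cite{Darboux} showed that a single second order equation is always locally variational. For $n\ge2$ one must solve the overdetermined Helmholtz conditions, and most systems have no Lagrangian. Douglas \cite{Douglas} classified the case $n=2$; for the state of the problem in higher dimensions see \cite{AT,DP,PMM}. The usual remedies add unknown functions, by doubling the variables \cite{Bateman} or by passing to a first order system \cite{GK}. Closer to our question are results that make part of the solutions variational. Luo and Guo \cite{LG} attach a conservative system to each single trajectory of a dissipative one, and Dryl, Malinowska and Torres \cite{DMT} describe Lagrangians on time scales with one prescribed extremal. Ma\~n\'e's Lagrangian $\frac12|v-\psi|^2$ \cite{Mane} has the integral curves of a given vector field $\psi$ as minimizers. Barbero-Li\~n\'an, Farr\'e Puiggal\'{\i} and Mart\'{\i}n de Diego \cite{BFM} express variationality along a constraint in terms of isotropic submanifolds.

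We show that, in the class of \cite{MT}, the place of the Helmholtz conditions is taken by a condition on conjugate points. No unknown functions are added. Throughout, the right-hand side of the system is smooth and globally Lipschitz in position and velocity. As in Darboux's theorem, the Lagrangians are built from the flow.

Section~\ref{sec:prm} fixes the notation and proves three lemmas. The results are in Section~\ref{sec:mr}. Theorem~\ref{thm:conj} solves the inverse problem for generic systems on an interval of any length: a Lagrangian satisfying the strengthened Legendre condition along the solutions exists if and only if all conjugate points are simple. Theorem~\ref{thm:min} needs no genericity. It gives a principle of least action, with a Lagrangian convex in the velocity, for every system whose two-point problems are well posed, conservative or not. Well-posedness is also necessary, except possibly at the left end of the interval. On short intervals, Theorem~\ref{thm:short} obtains such a principle with only $n-1$ coordinates of $x(T)$, and with any prescribed smooth Lipschitz terminal law as natural boundary condition. This extends the theorem of Sonin and Darboux to all dimensions. Theorem~\ref{thm:dim} shows that $n-1$ is optimal: the solutions that a generic system shares with a $k$-parameter family of regular Lagrangians form a set of dimension at most $n+1+k$.

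\section{Preliminaries}
\label{sec:prm}

Smooth means $C^\infty$, and gradients are column vectors. We fix $a<T$, put $s=T-t$, and split vectors of $\R^n$ as $z=(z_1,\bar z)$. Let $\mathcal F$ be the set of smooth maps $F:\R\times\R^n\times\R^n\to\R^n$ with $F_x$ and $F_v$ bounded. With the Whitney $C^\infty$ topology, $\mathcal F$ is a Baire space. A property is \emph{generic} if it holds on a countable intersection of open dense subsets.

We use Thom's transversality theorem \cite[Chapter II]{GG}: the jet extension of a generic smooth map is transversal to a given submanifold of a jet space. In particular, it misses the submanifold if the codimension exceeds the dimension of the source.

For $F\in\mathcal F$, all solutions of
\begin{equation}\label{sys}
\ddot x=F(t,x,\dot x)
\end{equation}
are global. Let $X(t,z,w)$ be the solution with position $z$ and velocity $w$ at time $T$. Conversely, let $Z(t,x,v)$ and $V(t,x,v)$ be the position and velocity at time $T$ of the solution with data $(x,v)$ at time $t$. Then
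\[
DZ=DV=0,\qquad\text{where } D=\partial_t+v\cdot\partial_x+F\cdot\partial_v .
\]
Put $J=X_w$. The matrices $J$ and $\dot J$ have no common nonzero null vector.

\begin{definition}
A triple $(t,z,w)$ with $a\le t<T$ is a \emph{conjugate point} if $\det J=0$ there. It is \emph{simple} if $\partial_t\det J\neq0$. It is \emph{isolated in its fibre} if $X(t,z,w^*)\ne X(t,z,w)$ for all $w^*\neq w$ close to $w$.
\end{definition}

Since $\partial_t\det J=\tr(\adj J\cdot\dot J)$, a conjugate point is simple exactly when $\ker J$ is a line $\R\kappa$ and $\dot J\kappa\notin\ran J$. Since $J=-sI+O(s^2)$ uniformly, there are no conjugate points with $t$ close to $T$. In particular, the conjugate points form a closed set.

\begin{lemma}\label{lem:gen}
For generic $F$ the following hold.
\begin{itemize}
\item[(i)] The map $J$ on $\{t<T\}$, and its restriction to $\{t=a\}$, are transversal to every manifold of matrices of fixed rank.
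\item[(ii)] Every conjugate point at which $J$ has rank $n-1$ is isolated in its fibre.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\tilde X=X+\varphi$, where $\varphi$ is smooth, small in $C^2$, and supported in a fixed compact subset of $\{t<T\}$. For each $t$, the map $(z,w)\mapsto(\tilde X,\tilde X_t)$ is still a diffeomorphism. So $\tilde X$ is the general solution of the system defined by $\tilde F(t,\tilde X,\tilde X_t)=\tilde X_{tt}$. We have $\tilde F=F$ outside a fixed compact set, and $\tilde F\to F$ when $\varphi\to0$ in $C^\infty$. Conversely, on compact sets, $X$ and its derivatives depend continuously on $F$.

Hence transversality of a jet of $X$, over a compact subset of $\{t<T\}$ and along a compact piece of a submanifold, is an open condition on $F$, and it is dense by Thom's theorem. The same holds for $X|_{t=a}$. Countable intersections give (i).

Near a point where $J$ has rank $n-1$, permute the components of $X$ so that $\bar X$ and one component $\eta$ of $w$ can replace $w$ as coordinates. Write $X_1=h(t,z,\eta,\bar X)$. The jets of $\bar X$ and of $h$ are coordinates on an open part of the jet space. There the equations $\partial_\eta^jh=0$, $1\le j\le 2n+2$, define a submanifold of codimension $2n+2$. The source has dimension $2n+1$, so generically these finitely many submanifolds are missed. Then some $\partial^j_\eta h$ is nonzero at the point, which gives (ii).
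\end{proof}

Now let $b:\R^n\to\R^n$ be smooth, and let $K$ bound the norms of $F_x$, $F_v$ and $b_z$. Constants in $O(\cdot)$ depend only on $K$ and $n$. The first integral $r=V-b(Z)$ vanishes exactly along the solutions that satisfy
\begin{equation}\label{law}
\dot x(T)=b(x(T)).
\end{equation}

\begin{lemma}\label{lem:short}
There is $\delta_0=\delta_0(K,n)>0$ such that the following holds for $0\le s\le\delta_0$. The equation $r=0$ has a unique solution $v=\psi(t,x)$, which is smooth. The functions
\[
\zeta(t,x)=Z(t,x,\psi(t,x)),\qquad Y(t,x,v)=\frac{Z(t,x,v)-\zeta(t,x)}{s}
\]
are smooth up to $s=0$, and $v\mapsto Y$ is a diffeomorphism of $\R^n$. Define $\hat r(t,x,y)$ by $r=\hat r(t,x,Y)$. Then $\hat r(t,x,0)=0$ and
\begin{gather*}
\zeta_x=I+O(s),\qquad Y_v=I+O(s),\qquad v-\psi=Y+O(s|Y|),\qquad DY=O(|Y|),\\
\hat r_y=I+O(s),\qquad \hat r_x=O(1),\qquad \hat r_t+\hat r_x\psi=O(|y|).
\end{gather*}
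\end{lemma}

\begin{proof}
The linearized equation gives $Z_x=I+O(s)$, $Z_v=sI+O(s^2)$, $V_x=O(s)$ and $V_v=I+O(s)$. Thus $r_v=I+O(s)$ and $r_x=O(1)$. For small $s$, the map $v\mapsto r$ is therefore a diffeomorphism, $\psi_x=O(1)$, and $\zeta_x=I+O(s)$.

Both $Z$ and $\zeta$ equal $x$ at $s=0$, so $Y$ is smooth. Moreover, $Y_v=I+O(s)$, $Y_x=O(1)$, and $Y=0$ at $v=\psi$. This gives the assertions on $v\mapsto Y$ and on $v-\psi$, as well as those on $\hat r_y=r_vY_v^{-1}$ and $\hat r_x=r_x-\hat r_yY_x$.

The function $\zeta$ is constant along solutions with $r=0$, so $\zeta_t+\zeta_x\psi=0$. Applying $D$ to $sY=Z-\zeta$ we get
\[
sDY=Y-\zeta_x(v-\psi)=O(s|Y|).
\]
The last estimate follows from $0=Dr=\hat r_t+\hat r_xv+\hat r_yDY$.
\end{proof}

The third lemma extends a first order jet to a function convex in the velocity. It is a parametric, noncompact relative of Ghomi's theorem \cite{Ghomi}, and its proof uses Richberg's gluing by regularized maxima \cite[Section I.5]{Demailly}.

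Let $B=[a,T]\times\R^m$. Let $R(q,v)$ and $f^0(q,v)$ be smooth on $B\times\R^n$, with $R$ vector valued and $f^0$ real valued. Put $\Gamma=\{R=0\}$ and
\[
A_{(q,u)}(v)=f^0(q,u)+f^0_v(q,u)\cdot(v-u).
\]
Consider the conditions:
\begin{itemize}
\item[(C1)] at each point of $\Gamma$, the form $f^0_{vv}$ is positive definite on $\ker R_v$;
\item[(C2)] $f^0(q,v)>A_{(q,u)}(v)$ whenever $(q,u),(q,v)\in\Gamma$ and $u\ne v$;
\item[(C3)] for $(q,u)\in\Gamma$ with $q$ in any compact set, $f^0(q,u)-\frac14|u|^2$ is bounded below, and $A_{(q,u)}(v)\to-\infty$ as $|u|\to\infty$, uniformly in $q$ and in bounded $v$.
\end{itemize}
We say that a smooth $f$ on $B\times\R^n$ is \emph{of Tonelli type} if $f_{vv}>0$ everywhere and $f-\frac14|v|^2$ is bounded below when $q$ stays in a compact set.

\begin{lemma}\label{lem:ext}
Under {\rm(C1)} there is a smooth $\lambda$ such that $g=f^0+\lambda|R|^2$ satisfies $g_{vv}>0$ on $\Gamma$. Under {\rm(C1)--(C3)} there is a function $f$ of Tonelli type that equals $g$ near $\Gamma$.
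\end{lemma}

\begin{proof}
On $\Gamma$ we have $g_{vv}=f^0_{vv}+2\lambda R_v^{\top}R_v$. Locally any large constant $\lambda$ works, and a partition of unity gives the first assertion. From now on $A_\xi$ is formed with $g$ in place of $f^0$. This changes nothing for $\xi\in\Gamma$.

Let $U$ be the set of points $\xi=(q,u)$ such that $g_{vv}(\xi)>0$ and $g(q,v)>A_\xi(v)$ for all $(q,v)\in\Gamma$ with $v\ne u$. Then $U$ is a neighbourhood of $\Gamma$. Otherwise there are $\xi_j=(q_j,u_j)\to(q,u)\in\Gamma$ and $(q_j,v_j)\in\Gamma$ with $v_j\ne u_j$ and $g(q_j,v_j)\le A_{\xi_j}(v_j)$. By (C3) the $v_j$ are bounded, and by (C2) they converge to $u$. This contradicts $g_{vv}>0$ near $(q,u)$.

Choose a closed neighbourhood $N\subset U$ of $\Gamma$ so thin that each $\xi\in N$ is within distance $1$ of some $\gamma\in\Gamma$ for which the coefficients of $A_\xi-A_\gamma$ are less than $1$ in modulus. The second half of (C3) then holds on $N$. By the first half, there is a smooth function $h_0=\frac14|v|^2-m_0(q)$ with $h_0+1<g$ on $\Gamma$.

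Let $\xi=(q_0,u_0)\in\partial N$. Since $\xi\in U\setminus\Gamma$, we have $A_\xi<g$ on the fibre of $\Gamma$ over $q_0$. By (C3) and compactness, there is $\varepsilon\in(0,\frac18)$ such that
\[
A_\xi(v)+\varepsilon(2+|v|^2)<g(q,v)\qquad\text{for }(q,v)\in\Gamma,\ |q-q_0|\le\varepsilon .
\]
Take a smooth $\chi(q)\in[0,1]$, supported in $|q-q_0|\le\varepsilon$, with $\chi(q_0)=1$. Put
\[
h_\xi=\chi\,\bigl(A_\xi+\varepsilon(1+|v|^2)\bigr)+(1-\chi)(h_0-1).
\]
Then $(h_\xi)_{vv}>0$, $h_\xi+\varepsilon<g$ on $\Gamma$, and $h_\xi(\xi)>g(\xi)$.

Select points $\xi_1,\xi_2,\ldots$ of $\partial N$, finitely many in each bounded set, so that the open sets $\{h_{\xi_j}>g\}$ cover $\partial N$. Write $h_j$ and $\varepsilon_j$ for the corresponding objects, and put $\varepsilon_0=1$. On any compact set, $h_j\le h_0-1$ for all but finitely many $j$. Indeed, either the cut-off vanishes there, or the second half of (C3) applies to $\xi_j$.

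Let $\tau_0,\tau_1,\ldots$ be independent random variables with a smooth density supported in $[0,1]$. Let $g^*=g$ on $N$ and $g^*=-\infty$ elsewhere, and define
\[
f=\mathbb E\,\max\Bigl\{g^*,\ \max_{j\ge0}\,(h_j+\varepsilon_j\tau_j)\Bigr\}.
\]
Locally only finitely many entries matter, and near $\partial N$ the entry $g^*$ does not. So $f$ is locally a function $M$ of finitely many smooth functions with positive definite Hessian in $v$. This $M$ is convex, is nondecreasing in each argument, and commutes with adding a common constant to its arguments. It is smooth because it is a convolution with a smooth density, after subtracting the argument $g$ when that is present. Hence $f$ is smooth, and $f_{vv}$ dominates a convex combination of positive definite matrices. Finally, $f\ge h_0$ everywhere and $f=g$ near $\Gamma$.
\end{proof}

\section{Main Results}
\label{sec:mr}

By a \emph{Lagrangian} we mean a smooth function $f(t,x,v,z)$ on $[a,T]\times\R^{3n}$. Smoothness up to $t=T$ is part of the requirement. For $t_0\in[a,T)$ and $\alpha\in\R^n$ we consider the functional
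\begin{equation}\label{vp}
\mathcal L[x]=\int_{t_0}^Tf(t,x(t),\dot x(t),x(T))\,dt,\qquad x(t_0)=\alpha .
\end{equation}
The necessary conditions of \cite[Corollary 1]{MT}, written for vector functions, are the Euler--Lagrange equation
\begin{equation}\label{EL}
\frac{d}{dt}f_v(t,x,\dot x,x(T))=f_x(t,x,\dot x,x(T))
\end{equation}
and, when $x(T)$ is free, the natural boundary condition
\begin{equation}\label{NBC}
f_v(T,x(T),\dot x(T),x(T))+\int_{t_0}^Tf_z(t,x,\dot x,x(T))\,dt=0 .
\end{equation}
An \emph{extremal} is a $C^2$ solution of \eqref{EL} on some interval $[t_0,T]$.

\begin{definition}
A Lagrangian $f$ \emph{represents} \eqref{sys} if its extremals are exactly the solutions of \eqref{sys}, and $f_{vv}(t,x,\dot x,x(T))>0$ along each of them.
\end{definition}

\begin{remark}\label{rem:conv}
It is enough to check that each solution is an extremal along which $f_{vv}>0$. Indeed, compare an extremal with the solution that has the same data $(z,w)$ at $T$. Both satisfy the Euler--Lagrange equation of $f(\cdot,\cdot,\cdot,z)$, which is a regular differential equation near that solution. So they coincide.
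\end{remark}

\subsection{Stationary action}

The next theorem says when a representation exists.

\begin{theorem}\label{thm:conj}
Let $a<T$ and $F\in\mathcal F$.
\begin{itemize}
\item[(i)] If every conjugate point is simple and isolated in its fibre, then some Lagrangian represents \eqref{sys}.
\item[(ii)] If some Lagrangian represents \eqref{sys}, then at every conjugate point $\dot J\kappa\notin\ran J$ for all nonzero $\kappa\in\ker J$.
\item[(iii)] For generic $F$, some Lagrangian represents \eqref{sys} if and only if every conjugate point is simple.
\end{itemize}
\end{theorem}

\begin{proof}
Call smooth functions $S(t,z,w)\in\R$ and $p(t,z,w)\in\R^n$ a \emph{pair} if
\begin{equation}\label{pair}
S_w=J^\top p .
\end{equation}
This is an isotropy condition of the kind used in \cite{BFM}. The \emph{form} of the pair is
\[
Q(\kappa)=p_w\kappa\cdot\dot J\kappa,\qquad\kappa\in\ker J .
\]
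Pairs can be added, and their forms add. We prove (i) in three steps.

\emph{Step 1: a pair on $[a,T]\times\R^{2n}$ whose form is everywhere positive definite yields a Lagrangian.} Differentiating \eqref{pair} gives $\dot S_w=J^\top\dot p+\dot J^\top p$. Use the flow to regard $\dot S$, $p$ and $\dot p$ as functions of $(t,x,v)$. For fixed $t$, the identity says that the $1$-form $d\dot S-\dot p\cdot dx-p\cdot dv$ vanishes on the fibres of the submersion $Z(t,\cdot,\cdot)$. So it equals $\mu\cdot dZ$, with $\mu(t,x,v)$ smooth. Put
\[
f^0(t,x,v,z)=\dot S(t,x,v)+\mu(t,x,v)\cdot\bigl(z-Z(t,x,v)\bigr),\qquad R=Z-z .
\]
On $\Gamma=\{R=0\}$ we have $f^0_x=\dot p$ and $f^0_v=p$. Hence every solution is an extremal of $f^0$.

We have $\ker Z_v=\dot J(\ker J)$. Differentiating $f^0_v(t,X,\dot X,z)=p$ in a direction $\kappa\in\ker J$ gives $f^0_{vv}\dot J\kappa=p_w\kappa$. So $Q>0$ is condition (C1). By Lemma~\ref{lem:ext} and Remark~\ref{rem:conv}, the function $f^0+\lambda|R|^2$ represents \eqref{sys}.

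\emph{Step 2: local pairs.} The kernel of $J$ is nontrivial only at $t=T$ and at conjugate points. Write $X=z+(t-T)\Upsilon$, where $\Upsilon$ is smooth and $\Upsilon=w$ at $t=T$. Then
\[
S=\tfrac12(t-T)|\Upsilon|^2,\qquad p=\Upsilon
\]
is a pair, with $Q(\kappa)=|\kappa|^2$ at $t=T$. Multiply it by a smooth function of $t$ that equals $1$ at $T$ and vanishes at all times where conjugate points occur. We call the result the terminal pair.

Now let $P_0=(t_*,z_*,w_*)$ be a conjugate point, and let the unit vector $\kappa$ span $\ker J(P_0)$. After an orthogonal change of the variable $x$, we have $\ran J(P_0)=e_1^\perp$. With $\eta=\kappa\cdot(w-w_*)$, the functions $(t,z,\eta,\bar X)$ are coordinates near $P_0$. Write $X_1=h(t,z,\eta,\bar X)$ and put
\[
S=\int_0^\eta\theta\,h_\eta(t,z,\theta,\bar X)\,d\theta,\qquad p_1=\eta,\qquad \bar p=S_{\bar X}-\eta h_{\bar X}.
\]
For fixed $(t,z)$ we have $dS=p_1\,dX_1+\bar p\cdot d\bar X$, so this is a pair near $P_0$. At $P_0$ the coordinate vector $\partial_\eta$ is $\kappa$, and $\partial_\eta\bar p=-h_{\bar X}=0$. Thus $Q(\kappa)=e_1\cdot\dot J\kappa$, which is nonzero because $P_0$ is simple. Changing the sign of the pair if necessary, we make it positive. By continuity, $Q$ is positive definite on $\ker J$ throughout a neighbourhood of $P_0$.

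\emph{Step 3: gluing.} A cut-off in $w$ would destroy \eqref{pair}, but a cut-off in $X$ does not. If $(S,p)$ is a pair and $\chi(t,z,x)$ is smooth, then
\begin{equation}\label{cut}
(\chi S,\ \chi p+S\chi_x),\qquad\text{with $\chi$ and $\chi_x$ evaluated at }(t,z,X),
\end{equation}
is a pair. Its form is $\chi Q$, because the derivatives of $X$ and $S$ along $\ker J$ vanish.

Put $x_*=X(P_0)$. Since $P_0$ is isolated in its fibre, there is a small closed ball $\mathcal B$ about $w_*$ with $X(t_*,z_*,w)\ne x_*$ on $\partial\mathcal B$. Take $\chi\ge0$, positive at $(t_*,z_*,x_*)$, with support so small that $\chi(t,z,X)$ vanishes for $w$ near $\partial\mathcal B$. Apply \eqref{cut} to the local pair, and extend by zero for $w\notin\mathcal B$. We obtain a global pair, supported within distance $1$ of $P_0$, whose form is nonnegative everywhere and positive definite near $P_0$.

The set of conjugate points is closed. So we can choose a locally finite family of such pairs for which, at each conjugate point, some form is positive definite. The sum of this family and the terminal pair satisfies the hypothesis of Step 1. This proves (i).

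\emph{Proof of} (ii). Put $p=f_v$ and $S=\int_T^tf$, both evaluated along $X(\cdot,z,w)$. By \eqref{EL} and $J(T)=0$, this is a pair. Since $S_{ww}$ is symmetric, so is $J^\top p_w$. For $0\ne\kappa\in\ker J$ it follows that $J^\top p_w\kappa=p_w^\top J\kappa=0$, that is, $p_w\kappa\perp\ran J$. On the other hand,
\[
p_w\kappa\cdot\dot J\kappa=f_{vv}\dot J\kappa\cdot\dot J\kappa>0 .
\]
Hence $\dot J\kappa\notin\ran J$.

\emph{Proof of} (iii). Let $F$ be as in Lemma~\ref{lem:gen}. Sufficiency follows from (i). Suppose now that a representation exists. By (ii), all conjugate points with $\dim\ker J=1$ are simple. It remains to exclude a conjugate point $P_0$ with $\dim\ker J\ge2$.

Let $\mathcal N$ be the manifold $\{a<t<T\}$ or $\{t=a\}$, whichever contains $P_0$. Near $P_0$, let $M$ be the Schur complement in $J$ of a maximal invertible block of $J(P_0)$. Then $M(P_0)=0$, the matrices $M$ and $J$ have kernels of equal dimension, and their determinants differ by a smooth nonvanishing factor. By transversality, $M|_{\mathcal N}$ is a submersion at $P_0$, so it takes all small values. Moving $P_0$ within $\mathcal N$, we may therefore assume that $\dim\ker J(P_0)=2$ and that $M$ is a $2\times2$ matrix. The matrix $\dot M(P_0)$ represents the map $\ker J\to\R^n/\ran J$ induced by $\dot J$, and it is nonzero by (ii).

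Let $\sigma$ be a local right inverse of $M|_{\mathcal N}$ with $\sigma(0)=P_0$, and put
\[
\theta_\varepsilon(A)=\tr\bigl(\adj A\cdot\dot M(\sigma(\varepsilon A))\bigr).
\]
The function $\theta_0$ is linear and nonzero, so $\theta_0(A_0)\neq0$ for some $A_0$ of rank one. For small $\varepsilon>0$, the numbers $\theta_\varepsilon(A_0)$ and $\theta_\varepsilon(-A_0)$ have opposite signs. Multiplication by plane rotations joins $A_0$ to $-A_0$ through matrices of rank one. Hence $\theta_\varepsilon(A)=0$ for one of them. Then $\sigma(\varepsilon A)$ is a conjugate point with $\dim\ker J=1$ that is not simple, a contradiction.
\end{proof}

Part (ii) is the classical property of conjugate points of a variational problem (\textrm{cf.} Warner's regularity condition \cite{Warner}). The content of the theorem is that, generically, there is no other obstruction. Part (i) gives at once:

\begin{corollary}
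If $F\in\mathcal F$ has no conjugate points, and in particular if $T-a$ is small, then some Lagrangian represents \eqref{sys}.
\end{corollary}

\begin{example}
Both alternatives in (iii) occur on open sets. Let $n=2$, $T-a>\pi$ and $\tau=t-T$. For $\ddot x_1=-x_1$, $\ddot x_2=0$ we have $\det J=\tau\sin\tau$. This system and all nearby ones have conjugate points, and all of these are simple.

For $\ddot x_1=-x_1+x_2$, $\ddot x_2=-x_2$ we have
\[
J=\begin{pmatrix}\sin\tau&j(\tau)\\0&\sin\tau\end{pmatrix},\qquad j(\tau)=\tfrac12(\sin\tau-\tau\cos\tau).
\]
At $\tau=-\pi$ the rank is one and the zero of $\det J$ is double, so no representation exists. Add $\varepsilon z_1w_1$ to $X_2$ near $(T-\pi,0,0)$, as in the proof of Lemma~\ref{lem:gen}. Then $\det J=\sin^2\tau-\varepsilon z_1j(\tau)$ near that point, which becomes a regular zero of $(\det J,\partial_t\det J)$. The obstruction now persists under all small perturbations.
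\end{example}

\subsection{Least action and natural boundary conditions}

We now ask for global minimizers. Admissible functions are absolutely continuous, and Tonelli type refers to the parameter $q=(t,x,z)$.

\begin{definition}
Let $f$ be of Tonelli type and represent \eqref{sys}. We call $f$ a \emph{least action Lagrangian} if, for all $t_0$, $\alpha$ and $z$, the functional \eqref{vp} has a minimizer subject to $x(T)=z$, and its minimizers are exactly the solutions of \eqref{sys} with these end values.

We say that $f$ \emph{imposes} the law \eqref{law} if, in addition, conditions \eqref{NBC} and \eqref{law} are equivalent for extremals, and each extremal satisfying them is the unique minimizer of \eqref{vp} with $x(T)$ free.
\end{definition}

We say that the two-point problem is \emph{well posed at} $t<T$ if $v\mapsto Z(t,x,v)$ is a diffeomorphism of $\R^n$ for every $x$. Its inverse is denoted by $u(t,x,z)$.

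\begin{theorem}\label{thm:min}
Let $F\in\mathcal F$.
\begin{itemize}
\item[(i)] If the two-point problem is well posed at every $t\in[a,T)$, then \eqref{sys} has a least action Lagrangian.
\item[(ii)] Suppose also that $b$ is smooth with bounded derivative, and that $z\mapsto X(t,z,b(z))$ is a diffeomorphism of $\R^n$ for every $t\in[a,T]$. Then the Lagrangian can be chosen to impose \eqref{law}.
\item[(iii)] Conversely, if \eqref{sys} has a least action Lagrangian, then the two-point problem is well posed at every $t\in(a,T)$.
\end{itemize}
\end{theorem}

\begin{proof}
We run Carath\'eodory's method \cite{Car} backwards: we prescribe the minimal action, and obtain the Lagrangian as an envelope of null Lagrangians.

\emph{Step 1: the envelope.} In case (ii), let $\zeta(t,\cdot)$ be the inverse of $z\mapsto X(t,z,b(z))$. For small $s$ it is the function of Lemma~\ref{lem:short}. In case (i), take $b=0$, and let $\zeta$ be any smooth map on $[a,T]\times\R^n$ that agrees with the function of that lemma for small $s$. In both cases $Y=(Z-\zeta)/s$ is smooth on $[a,T]\times\R^{2n}$.

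Let $\Phi(t,x,y)=\frac12|y|^2$. With a view to Theorem~\ref{thm:short}, we shall use only two facts about $\Phi$. First, $\Phi>0$ and $\Phi_y\neq0$ for $y\ne0$. Second, $\Phi$ and $\Phi_y$ vanish at $y=0$ and, for small $s$,
\begin{equation}\label{Phi}
\Phi_y=y+O(s|y|),\qquad\Phi_x=O(|y|),\qquad\Phi_t+\Phi_x\cdot\psi=O(|y|^2).
\end{equation}
For $t<T$ put
\[
W(t,x,z)=s\,\Phi\Bigl(t,x,\frac{z-\zeta(t,x)}{s}\Bigr),\qquad\Omega(t,x,v,z)=-W_t-W_x\cdot v .
\]
These functions are singular at $t=T$. However,
\begin{equation}\label{f0}
f^0(t,x,v,z)=-D\bigl[s\,\Phi(t,x,Y)\bigr]-D\bigl[\Phi_y(t,x,Y)\bigr]\cdot(z-Z)
\end{equation}
is smooth on $[a,T]\times\R^{3n}$. The two brackets are $W(t,x,Z)$ and $W_z(t,x,Z)$. Since $DZ=0$, for $t<T$ the function $f^0$ is the first order Taylor polynomial of $\Omega$ in the variable $z$ at $z=Z(t,x,v)$. Therefore
\begin{equation}\label{touch}
f^0=\Omega\quad\text{and}\quad f^0_v=\Omega_v=-W_x\qquad\text{where } z=Z(t,x,v),\ t<T .
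\end{equation}

\emph{Step 2: convexity.} Let $R=Z-z$. On $\Gamma$ we have $f^0=\Phi-sD[\Phi(t,x,Y)]$ and $f^0_v=\zeta_x^\top\Phi_y-s\Phi_x$, and by continuity this includes $t=T$. For small $s$, Lemma~\ref{lem:short} and \eqref{Phi} give
\[
D[\Phi(t,x,Y)]=\Phi_t+\Phi_x\cdot\psi+\Phi_x\cdot(v-\psi)+\Phi_y\cdot DY=O(|Y|^2).
\]
Hence, on $\Gamma$,
\begin{equation}\label{growth}
f^0=\bigl(\tfrac12+O(s)\bigr)|v-\psi|^2,\qquad f^0_v=v-\psi+O(s|v-\psi|).
\end{equation}
It follows that
\[
A_{(q,u)}(v)=-\bigl(\tfrac12+O(s)\bigr)|u-\psi|^2+O\bigl(|u-\psi|\,|v-\psi|\bigr).
\]
So (C3) holds for $s\le\delta$, if $\delta$ is small. For $s\ge\delta$ it is trivial, because there $\Gamma$ is the graph of the continuous function $u(t,x,z)$.

For $t<T$, the fibres of $\Gamma$ over $(t,x,z)$ are points and $R_v$ is invertible, so (C1) and (C2) are void. For $t=T$, a fibre is either empty or all of $\R^n$. In the latter case $f^0=\frac12|v-b(x)|^2$ on it, by \eqref{growth}, and (C1), (C2) hold. Lemma~\ref{lem:ext} now gives a Lagrangian $f$ of Tonelli type with $f=f^0$ and $f_v=f^0_v$ on $\Gamma$.

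\emph{Step 3: minimality.} By \eqref{touch}, the affine function $v\mapsto\Omega$ is tangent to the strictly convex function $v\mapsto f$ at $v=u(t,x,z)$. Thus $f\ge\Omega$ for $t<T$, with equality only at that velocity.

Let $x$ be admissible, with $x(t_0)=\alpha$, $x(T)=z$ and $\mathcal L[x]<\infty$. Then $\dot x\in L^2$, so $|z-x(t)|^2=o(s)$. Also $\zeta(t,x(t))-x(t)$ is of order $s$. Hence $W(t,x(t),z)\to0$ as $t\to T$, and
\begin{equation}\label{calib}
\mathcal L[x]=W(t_0,\alpha,z)+\int_{t_0}^T(f-\Omega)\,dt\ \ge\ W(t_0,\alpha,z).
\end{equation}
Equality holds if and only if $\dot x=u(t,x,z)$ almost everywhere. This means that $x$ is the solution $x^z$ of \eqref{sys} with these end values. Being a smooth minimizer, $x^z$ is an extremal. By Remark~\ref{rem:conv}, $f$ represents \eqref{sys}. This proves (i).

\emph{Step 4: the boundary condition.} Differentiate $\mathcal L[x^z]=W(t_0,\alpha,z)$ with respect to $z$ and integrate by parts. By \eqref{EL}, the left side of \eqref{NBC} along $x^z$ equals
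\[
W_z(t_0,\alpha,z)=\Phi_y\Bigl(t_0,\alpha,\frac{z-\zeta(t_0,\alpha)}{T-t_0}\Bigr).
\]
It vanishes if and only if $z=\zeta(t_0,\alpha)$, that is, if and only if $x^z$ satisfies \eqref{law}. Moreover, $W(t_0,\alpha,z)$ is zero for this $z$ and positive for all others. With \eqref{calib}, this proves (ii).

\emph{Step 5: the converse.} Let $a<t<T$. The map $v\mapsto Z(t,x,v)$ is onto, by the definition of a least action Lagrangian. Suppose that two different solutions join $(t,x)$ to $(T,z)$. They have the same action on $[t,T]$. Extend the first to $[a,T]$, and replace its part on $[t,T]$ by the second. We get a minimizer with a corner, which is not a solution. So the map is one-to-one.

If $Z_v$ is singular, then $J(t,z,w)\kappa=0$ for some $\kappa\ne0$. The curves $X(\cdot,z,w+\varepsilon\kappa)$ are extremals of the ordinary Lagrangian $f(\cdot,\cdot,\cdot,z)$. So $J\kappa$ is a nonzero Jacobi field of this Lagrangian, vanishing at $t$ and $T$, along a minimizer on $[a,T]$. This contradicts Jacobi's necessary condition \cite{GF}: along a minimizer with $f_{vv}>0$, no interior point is conjugate to an end-point.
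\end{proof}

For forces that do not depend on the velocity, the Lagrangian can be written down.

\begin{example}
Let $\ddot x=F(t,x)$, where $F$ need not be a gradient, and let $K(T-a)^2<8$. By the contraction principle, the problem
\[
\xi''(\theta)=s^2F(t+\theta s,\xi(\theta)),\qquad\xi(0)=x,\quad\xi(1)=z,
\]
has a unique solution, which is smooth in $(t,x,z)$ up to $s=0$. Put
\[
E(t,x,z)=-\int_0^1(1-\theta)F(t+\theta s,\xi(\theta))\,d\theta .
\]
Then $u=(z-x)/s+sE$. With $W=|z-x|^2/(2s)$, the singular terms in $\Omega+\frac12|v-u|^2$ cancel, and this function equals
\[
f=\tfrac12|v|^2+E\cdot(z-x-sv)+\tfrac12s^2|E|^2 .
\]
By Step 3, $f$ is a least action Lagrangian. It has the usual kinetic energy.
\end{example}

\subsection{The number of end-point coordinates}

On short intervals one coordinate of the end-point can always be dispensed with.

\begin{theorem}\label{thm:short}
There is $\delta=\delta(K,n)>0$ with the following property. Let $F$ and $b$ be smooth, let $K$ bound the norms of $F_x$, $F_v$ and $b_z$, and let $T-a\le\delta$. Then \eqref{sys} has a least action Lagrangian of the form
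\[
f\bigl(t,x,\dot x,x_2(T),\ldots,x_n(T)\bigr)
\]
that imposes \eqref{law}.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:short}, for small $\delta$ the hypotheses of Theorem~\ref{thm:min}(ii) hold. We repeat its proof with
\[
\Phi(t,x,y)=\int_0^{y_1}\hat r_1(t,x,(\eta,\bar y))\,d\eta+\tfrac12|\bar y|^2 .
\]
The estimates on $\hat r$ in Lemma~\ref{lem:short} give \eqref{Phi}. For small $\delta$, this implies $\Phi>0$ and $\Phi_y\neq0$ for $y\ne0$.

Now $\Phi_{y_1}(t,x,Y)=r_1$ is a first integral. So the coefficient of $z_1-Z_1$ in \eqref{f0} vanishes, and $f^0$ does not depend on $z_1$. We apply Lemma~\ref{lem:ext} with $q=(t,x,\bar z)$ and $R=\bar Z-\bar z$. At a point of the new $\Gamma$ we may take $z_1=Z_1$. Hence \eqref{touch} and \eqref{growth} remain available. They give (C3), and they give (C1) and (C2) at $t=T$, as before.

For $t<T$, the fibre of $\Gamma$ over $q$ is the curve $\gamma(\eta)=u(t,x,(\eta,\bar z))$, $\eta\in\R$, and $\gamma'$ spans $\ker R_v$. Put
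\[
p(\eta)=f^0_v(q,\gamma(\eta))=-W_x(t,x,(\eta,\bar z)).
\]
Since $W_{z_1}=\hat r_1(t,x,(z-\zeta)/s)$, Lemma~\ref{lem:short} gives
\[
s\,p'=\zeta_x^\top(\hat r_1)_y-s\,(\hat r_1)_x=e_1+O(s),\qquad s\,\gamma'=Y_v^{-1}e_1=e_1+O(s).
\]
For small $\delta$, therefore, $p'(\theta)\cdot\gamma'(\eta)>0$ for all $\theta$ and $\eta$. Since $f^0_{vv}\gamma'=p'$, this gives (C1). It also gives (C2), because for $\eta_0\ne\eta_1$
\[
f^0(q,\gamma(\eta_1))-A_{(q,\gamma(\eta_0))}(\gamma(\eta_1))
=\int_{\eta_0}^{\eta_1}\!\!\int_{\eta_0}^{\eta}p'(\theta)\cdot\gamma'(\eta)\,d\theta\,d\eta>0 .
\]
Lemma~\ref{lem:ext} yields $f(t,x,v,\bar z)$, and Steps 3 and 4 apply without change.
\end{proof}

\begin{remark}
For $n=1$ the Lagrangian does not depend on the end-point, and $f_{vv}=Z_xV_v-Z_vV_x$ is a Jacobi last multiplier. This is the solution of Sonin and Darboux.
\end{remark}

No further reduction is possible in general, however short the interval.

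\begin{theorem}\label{thm:dim}
For generic $F\in\mathcal F$ the following holds. Let $L(t,x,v,c)$ be smooth, with $\det L_{vv}\neq0$, on an open subset of $[a,T]\times\R^{2n}\times\R^k$. Consider the set of all $(z,w)$ such that, on some interval and for some $c$, the function $X(\cdot,z,w)$ solves the Euler--Lagrange equation of $L(\cdot,\cdot,\cdot,c)$. This set has Hausdorff dimension at most $n+1+k$.
\end{theorem}

\begin{proof}
We may assume $n\ge2$. Write $y=(z,w)$, and let $m=\binom{2n}{n}$. We first show that a generic $F$ has the following property:
\begin{itemize}
\item[$(*)$] for every $y$, the $m$ maximal minors of the $n\times2n$ matrix $X_y(t,y)$ are linearly independent functions of $t$ on every interval.
\end{itemize}

\emph{Step 1: the Wronskian.} Let $a_i(t)$ be the entries of $F_x$ and $F_v$ along a solution, and let $\Psi=\partial(X,\dot X)/\partial y$. The minors form one row of the compound matrix $\Lambda^n\Psi$. This matrix solves a linear differential equation whose coefficients are affine in the $a_i$. Hence the Wronskian of the minors equals $\det\Lambda^n\Psi$, which never vanishes, times a universal polynomial $P_0$ in the $a_i$ and their derivatives $a_i^{(l)}$.

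The polynomial $P_0$ is not zero. To see this, put $\lambda_j=2^j$ and consider the scalar equation $\prod_{j=1}^{2n}(d/dt-\lambda_j)\phi=0$. The unknowns $x_i=\phi^{(2i-2)}$, $1\le i\le n$, turn it into a linear system \eqref{sys}. A basis of solutions is $e^{\lambda_jt}(1,\lambda_j^2,\ldots,\lambda_j^{2n-2})$. In this basis, the minor with column set $\mathcal S$ is a nonzero Vandermonde determinant times $\exp(t\sum_{j\in\mathcal S}2^j)$. The exponents are distinct, so the Wronskian is nonzero.

\emph{Step 2: genericity of $(*)$.} If $(*)$ fails, then $P_0$ vanishes along a solution on an interval. Among $P_0$ and its nonzero iterated partial derivatives, choose a polynomial $P$ of least degree that vanishes along this solution on the whole interval. It is not constant. Let $a_i^{(d)}$ be a variable of highest order $d$ occurring in $P$, and put $P^*=\partial P/\partial a_i^{(d)}$. By minimality, at some point of the solution
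\begin{equation}\label{bad}
P=DP=\cdots=D^{2n+1}P=0,\qquad P^*\ne0 .
\end{equation}

The polynomial $D^jP$ contains no variable of order above $d+j$, and its derivative with respect to $a_i^{(d+j)}$ is $P^*$. In terms of the jet of $F$, each $a_{i'}^{(l)}=D^la_{i'}$ equals $\partial_t^la_{i'}$ plus a polynomial in $v$ and in derivatives of $F$ with fewer than $l$ differentiations in $t$. So the Jacobian of the equations in \eqref{bad} with respect to the jet coordinates $\partial_t^{d+j}a_i$, $0\le j\le2n+1$, is triangular with diagonal entries $P^*$.

Thus \eqref{bad} defines a submanifold of codimension $2n+2$ in a jet space of $F$. There are finitely many choices of $P$ and $i$. By Thom's theorem, a generic $F$ misses all these submanifolds, and then $(*)$ holds.

\emph{Step 3: the dimension bound.} Assume $(*)$. It is enough to treat one compact interval $\mathcal I\subset(a,T)$ with rational ends. Consider the open set of $(y,c)$ for which $(t,X,\dot X,c)$ lies in the domain of $L$ for all $t\in\mathcal I$. On it, let $\mathcal E(t,y,c)=\frac{d}{dt}L_v-L_x$, evaluated along $X(\cdot,y)$. Let $\Sigma$ be the set of $(y,c)$ where $\mathcal E$ vanishes for all $t\in\mathcal I$. At a point of $\Sigma$ put
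\[
H=\{\eta\in\R^{2n}:\ \mathcal E_y(t,y,c)\eta=0\text{ for all }t\in\mathcal I\}.
\]
We claim that $\dim H\le n+1$.

Suppose that $H$ has a subspace $H_0$ of dimension $n+2$. Let $\beta_i(t)$ and $\pi_i(t)$ be the differentials in $y$ of $X_i$ and of $L_{v_i}(t,X,\dot X,c)$. They form a basis of $(\R^{2n})^*$, because $L_{vv}$ is invertible. For $\eta\in H$, the function $X_y\eta$ is a Jacobi field of $L(\cdot,\cdot,\cdot,c)$. Hence the restriction $\omega$ of $\sum_i\pi_i(t)\wedge\beta_i(t)$ to $H_0$ does not depend on $t\in\mathcal I$. It is nonzero, since an isotropic subspace has dimension at most $n$. Therefore
\[
\Lambda^n(\R^{2n})^*\to\Lambda^{n+2}H_0^*\cong\R,\qquad\beta\mapsto\omega\wedge\beta|_{H_0},
\]
is a nonzero linear functional. By the formula for $\omega$, it annihilates $\beta_1(t)\wedge\cdots\wedge\beta_n(t)$ for every $t\in\mathcal I$. The coordinates of this $n$-form are the maximal minors of $X_y$. This contradicts $(*)$ and proves the claim.

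Consequently, $n-1$ of the scalar functions $\mathcal E_i(t,\cdot,\cdot)$, $t\in\mathcal I$, have independent differentials at the given point. Near it, $\Sigma$ lies in a manifold of dimension $2n+k-(n-1)=n+1+k$. Countably many such manifolds cover $\Sigma$, and the projection to $y$ does not increase Hausdorff dimension.
\end{proof}

The solutions of \eqref{sys} form a space of dimension $2n$, so we obtain:

\begin{corollary}
Let $n\geq2$ and let $F$ be generic. Then \eqref{sys} is not represented by any Lagrangian of the form $L(t,x,v,\rho(z))$, with $L$ smooth and $\rho$ an arbitrary map from $\R^n$ to $\R^{n-2}$.
\end{corollary}

\begin{remark}
On short intervals, the bound of Theorem~\ref{thm:dim} is attained for every $k\le n-1$: freeze $n-1-k$ of the end-point coordinates in Theorem~\ref{thm:short}. In particular, $n+1$ is the largest dimension of a family of solutions that a generic system shares with one ordinary regular Lagrangian.
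\end{remark}

Our last example shows that the interval in Theorem~\ref{thm:short} has to be short. In Theorem~\ref{thm:min} the whole end-point may be needed.

\begin{example}
Let $n\ge2$ and $[a,T]=[0,7]$. Let $C_0(t)$ be the product, over $1\le j\le n-1$, of the rotations by the angle $2^{j+1}\pi t$ in the $(x_j,x_{j+1})$-plane. No nonempty signed sum of these frequencies vanishes. So the mean of $C_0$ over $[1,2]$ is the product of the means of its factors, which is zero.

Put $C(t)=C_0(\vartheta(t))$, where $\vartheta$ is smooth, supported in $[0,3]$, and equal to $t$ on $[1,2]$. The system $\ddot x=\dot CC^{-1}\dot x$ has the general solution
\[
X=z-G(t)w,\qquad G(t)=\int_t^7C(\theta)\,d\theta .
\]
For $t\ge3$ we have $G=(7-t)I$, and for $0\le t\le3$ we have $\|G-4I\|\le3$. So the two-point problem is well posed on $[0,7)$, and a least action Lagrangian exists. Let $f$ be any such Lagrangian.

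Since $G(1)=G(2)$, every solution that vanishes at $t=1$ also vanishes at $t=2$. For any $z\ne z^*$ there are two such solutions ending at $z$ and $z^*$. Suppose that $f(\cdot,\cdot,\cdot,z)=f(\cdot,\cdot,\cdot,z^*)$. Then both are minimizers for the same ordinary Lagrangian, so they have equal actions on $[1,2]$. Exchanging these arcs produces a minimizer with a corner, which is impossible.

Thus $z\mapsto f(\cdot,\cdot,\cdot,z)$ is injective. By invariance of domain, $f$ cannot depend on $z$ only through a continuous map into $\R^{n-1}$.
\end{example}

\end{document}
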